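# Bounded Suboptimal Planning with Clear Preferences in Time Almost Polynomial in the Size of a Single-Use Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot may face thousands of unknown variables and still have a good policy with few branches. FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) exploits this in practice, but has no bound on the work needed to find such a policy. We determine that work up to a constant factor in the exponent.

Consider independent binary unknowns with perfect sensing. Assume that the robot can always act as if an outcome were non-preferred, and that preferred values have probability bounded away from zero. Call a policy *single-use* if none of its branches consults a variable twice. Let $M$ bound the input length, the number of states times the cost ratio, and the number of branches of some single-use policy. For $1+1/M\le\alpha\le\sqrt M$, our randomized planner HASH-PPCP finds a policy within a factor $\alpha$ of that policy's cost using $M^{O(\log\log_\alpha M)}$ deterministic searches. Polynomially many searches suffice if the comparison policy is evaluated with non-preferred outcomes made more likely by any fixed percentage.

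Under the randomized Exponential Time Hypothesis we prove matching lower bounds, on problems in which a variable may affect several actions. The complexity is thus $M^{\Theta(\log\log M)}$ for every constant $\alpha>1$, and $M^{\Theta(\log M)}$ for $\alpha=1+1/M$.

## Introduction

An agent in a partially known environment has to prepare for what it may discover. Its belief space is exponential in the number of unknown variables. The policy it finally executes, however, often touches only a few of them.

Probabilistic Planning with Clear Preferences (PPCP) builds a policy from deterministic searches (Likhachev and Stentz 2009). It assumes that sensing is exact and that the better value of each unknown is known in advance. FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) accepts a bounded loss in cost and steers the searches toward policies with few stochastic transitions. In experiments this replaces hundreds of searches with a handful. The guarantees of both planners refer to *single-use* policies, which never consult a variable twice on a branch.

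These experiments raise two questions. If a small good policy exists, can it always be found in time comparable to its size? And how much time does a suboptimality factor $\alpha$ save? A short answer need not be easy to find: a policy with $M$ branches may choose about $\log M$ variables per branch out of $M$ candidates, so enumeration takes $M^{\Theta(\log M)}$ time.

We answer both questions for single-use policies, under assumptions A1–A7 below. Here $M$ bounds the input length, the cost range, and the number of branches of the policy to be matched. The complexity is
$$M^{\Theta(\log\log_\alpha M)}.$$
The upper bound is Theorem 2. The lower bound, Theorem 4, assumes the randomized Exponential Time Hypothesis (ETH) and mild regularity of $\alpha$ as a function of $M$. Three cases are:

| Suboptimality factor $\alpha$ | Time |
|---|---|
| $1+1/M$ | $M^{\Theta(\log M)}$ |
| any constant greater than 1 | $M^{\Theta(\log\log M)}$ |
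| $M^\gamma$, for a small constant $\gamma>0$ | $M^{\Theta(\log(1/\gamma))}$ |

Under this hypothesis, allowing a 1% loss in cost saves a superpolynomial amount of time, yet no constant factor makes the problem polynomial. Allowing a 1% change in the *probabilities* does make it polynomial (Theorem 3).

The key observation is that a planner need not remember which variables turned out badly. It can remember a short random color for each, and avoid all variables of those colors. Avoiding a variable needlessly has the same effect as finding it non-preferred, so the lost information acts as a small change in the prior.

## Related Work

**Planning with Missing Information.** The stochastic Canadian traveller problem is PSPACE-complete (Fried et al. 2013), and is NP-hard on series-parallel graphs (van Ee and Sitters 2018). Efficient exact algorithms exist for directed acyclic graphs and some graphs of disjoint paths (Nikolova and Karger 2008). Fu, Li, and Xu (2018) give an approximation scheme for a class of stochastic dynamic programs that use each item once and have a constant number of internal states. Guo et al. (2024) study connectivity testing with a limit on the number of queries. We place no restriction on the state graph.

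**Small Policies.** Hsu, Lee, and Rong (2007) show that approximate POMDP planning is NP-hard even when the beliefs reached by an optimal policy have a small cover. DESPOT (Somani et al. 2013) bounds the number of sampled scenarios in terms of policy size, but its search tree can be exponential in the depth. For the problem studied here, we know of no earlier bound better than $M^{O(\log M)}$. A running time of the same shape as ours is known for a different problem, properly learning decision trees (Blanc et al. 2021).

**Techniques.** Forgetting preferred outcomes and searching backward along preferred transitions come from PPCP. Enforcing distinctness with random colors is color coding (Alon, Yuster, and Zwick 1995). Our memory is an approximate membership filter (Bloom 1970) whose precision depends on the item. The lower bound uses standard polynomial fingerprints, and a commit-and-check pattern similar to interactive PCPs (Kalai and Raz 2008). Lower bounds of the form $k^{\Omega(k)}$ under ETH were developed by Lokshtanov, Marx, and Saurabh (2011).

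## Problem Definition, Assumptions and Background

**Example Domain.** A robot moves through a building in which some doors may be locked. Trying an open door takes it through. Trying a locked door costs time and leaves it in place. We mark references to this domain by [**Ex.**].

**Problem Definition and Assumptions.** The input lists a finite set $S$ of observable states, a start $s_{st}$, a goal $s_g\ne s_{st}$, and the actions at each state. Each unknown variable $h$ is binary, and is non-preferred with rational probability $q_h\in(0,1)$.

A deterministic action has one successor and one cost. A stochastic action $a$ consults a variable $h_a$. It leads to $s_a^+$ at cost $c_a^+$ if that variable is preferred, and to $s_a^-$ at cost $c_a^-$ otherwise. Costs are rational and scaled to lie in $[1,c_{max}]$.

| | Assumption |
|---|---|
| A1 | Variables never change, and they determine all outcomes. |
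| A2 | Their prior probabilities are known. |
| A3 | Consulting a variable reveals its value. |
| A4 | Each action depends on at most one variable. A variable may affect many actions. |
| A5 | The variables are independent. |
| A6 | Each stochastic action $a$ has a deterministic *twin* at the same state, leading to $s_a^-$ at cost $c_a^-$. |
| A7 | $q_h\le 1-p$ for all $h$, where $p>0$ is a constant. |

A1–A5 are the assumptions of FAST-PPCP. We refer to taking the twin as *declining* the action. [**Ex.** The twin is waiting in place, so A6 is no restriction.] A7 allows non-preferred values to be arbitrarily rare. Constants in $O(\cdot)$ may depend on $p$, and $\log$ has base 2.

A *policy* $\pi$ is a finite tree of actions and possible outcomes whose branches all end at $s_g$. Its expected cost is $V^\pi$, and the optimal cost is $V^*$. It is *single-use* if no branch consults a variable twice. This is condition C1 of FAST-PPCP.

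**Clear Preferences.** Likhachev and Stentz require that, in every belief state, the preferred outcome of a stochastic action minimize transition cost plus optimal cost-to-go. Our algorithm uses preferences through the structural condition A6. Our hard instances satisfy both conditions.

**The Planning Task.** Throughout, $M$ is an integer that is at least the input length and at least $|S|c_{max}$. A policy is *small* if it has at most $M$ branches. The task is to come within a factor $\alpha$ of the best small single-use policy. The returned policy need not be small or single-use.

The decision version, $\mathrm{GAP}(\alpha)$, takes a bound $B$ and asks which of the following holds:

- **Yes:** some small single-use policy has cost at most $B$.
- **No:** $V^*>\alpha B$.

## PPCP with Hashed Memory

### Operation and Intuition in a Nutshell

HASH-PPCP has two parameters: an integer budget $L\ge1$, and a precision $\delta\le1/2$ with $1/\delta$ an integer.

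**Colors.** The *level* of a variable is $j_h=\lceil\log(1/q_h)\rceil\ge1$. Level $j$ has its own palette of $2^jL/\delta$ colors, each of *weight* $j$. Every variable $h$ independently receives a uniform color $\chi(h)$ from the palette of its level. Rarer events are thus recorded more precisely.

**Memory.** The robot carries a multiset $\mu$ of colors, initially empty, whose weight is the sum of the weights of its elements. It may try an action $a$ only if $\chi(h_a)\notin\mu$. A preferred outcome leaves $\mu$ unchanged, and a non-preferred outcome adds $\chi(h_a)$. The robot may also decline any stochastic action and add its color.

**Fallback.** Let $W(s)$ be the least cost of reaching the goal from $s$ by deterministic actions, including twins. Once the weight of $\mu$ exceeds $L$, the robot follows such a path. In particular, colors of levels above $L$ never need to be drawn.

### Implementation Details

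Put $U(s,\mu)=W(s)$ when $\mu$ has weight above $L$. For any other $\mu$ and a stochastic action $a$, write $q=q_{h_a}$ and
$$Q_a^+=c_a^++U(s_a^+,\mu),\qquad Q_a^-=c_a^-+U(s_a^-,\mu+\chi(h_a)).$$
Then $U(s_g,\mu)=0$, and for $s\neq s_g$ the label $U(s,\mu)$ is the least value among the following options at $s$:
$$
\begin{array}{lll}
\text{move:} & c+U(s',\mu) & \text{for a deterministic action to } s' \text{ of cost } c,\\
\text{decline } a: & Q_a^-, & \\
\text{try } a: & \max\{Q_a^+,\ (1-q)Q_a^++qQ_a^-\} & \text{provided } \chi(h_a)\notin\mu .
\end{array}\tag{1}
$$
The maximum covers the possibility that $h_a$ was seen to be preferred and then forgotten.

**Pseudocode 1**

```
procedure HASH-PPCP(L, δ)
    draw the colors χ
    compute W by one backward search
    for each memory μ of weight ≤ L, heaviest first:
        COMPUTEVALUES(μ)
    return U(s_st, ∅) and a minimizing option for each (s, μ)

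procedure COMPUTEVALUES(μ)
    U(s_g, μ) ← 0
    label every other state with its best decline value, or ∞
    while some state is unexpanded:
        expand an unexpanded state s' of least label
        relax every move into s'
        relax every permitted try whose preferred successor is s'
```

When COMPUTEVALUES runs, every $Q_a^-$ is already known. Each relaxation is a nondecreasing function of the successor's label and exceeds that label by at least 1. Dijkstra's algorithm therefore solves (1) (Knuth 1977). We count each call as one deterministic search.

**Working Example.** Suppose a room has $N$ doors to the goal, each locked with probability $1/2$, and one long safe detour. A planner with no memory would retry the nearest door forever. A planner that records up to $L$ locked doors by name has about $\binom NL$ memories. HASH-PPCP has at most $(16/\delta)^L$, whatever $N$ is. A fixed untried door shares a color with a given set of at most $L$ locked doors with probability at most $\delta/2$.

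## Theoretical Analysis

Proofs are in Appendices A–C. Write $U_0=U(s_{st},\emptyset)$.

**Theorem 1** (Certified cost). *Under A1–A6, HASH-PPCP runs at most $1+(16/\delta)^L$ searches. For every coloring with $U_0<\infty$, it returns a policy whose true expected cost is at most $U_0$.*

**Theorem 2** (Bounded suboptimality). *Assume A1–A5 and one of the following:*

*(a) A6 and A7;*

*(b) $p\le q_h\le1-p$ for all $h$, with no condition on preferences.*

*Let $1+1/M\le\alpha\le\sqrt M$, and let $\pi$ be any small single-use policy, not given to the algorithm. In time $M^{O(\log\log_\alpha M)}$, a randomized algorithm returns, with probability at least $2/3$, a policy with a certified cost bound of at most $\alpha V^\pi$. Its certificates are always valid, so it also solves $\mathrm{GAP}(\alpha)$.*

In particular, if some small single-use policy costs at most $\alpha_0V^*$, the result is $\alpha\alpha_0$-suboptimal among all policies.

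Let $\widetilde V^\pi$ be the expected cost of $\pi$ when each $q_h$ is replaced by
$$\tilde q_h=q_h+\delta q_h(1-q_h)\le(1+\delta)q_h .$$

**Theorem 3** (Polynomial time against a perturbed prior). *Under A1–A7, one run of HASH-PPCP with a suitable $L=O(\log M)$ takes time $M^{O(\log(1/\delta))}$ and satisfies $\mathbb E[U_0]\le\widetilde V^\pi+1/M$ for every small single-use policy $\pi$.*

We use randomized ETH in the following form. For some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{\varepsilon_0m})$. The sparsification lemma makes this equivalent to the usual statement in terms of variables (Impagliazzo, Paturi, and Zane 2001).

**Theorem 4** (Matching lower bound). *Assume randomized ETH. There are constants $c>0$ and $\lambda_0$ with the following property. Let $\lambda(M)$ be a nondecreasing integer function, computable in time polynomial in $M$, such that $\lambda_0\le\lambda(M)\le M$ and $\lambda(2M)\le2\lambda(M)$ for large $M$. For $\alpha=M^{1/\lambda(M)}$, no randomized algorithm solves $\mathrm{GAP}(\alpha)$ in time $O(M^{c\log\lambda(M)})$.*

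*This holds even for acyclic problems with unit costs and all $q_h=1/2$ that satisfy A1–A7, have clear preferences, and have a single-use optimal policy. It also holds for planners that return a policy without a certificate, provided each step of that policy can be computed within the time bound.*

The choices $\lambda=M$, $\lambda=\lfloor\log_\alpha M\rfloor$ for constant $\alpha$, and constant $\lambda$ give the table in the introduction. The first choice applies to any planner that always meets the bound $B$ when a single-use policy does, which is the form of completeness stated for FAST-PPCP. Such a planner needs time $M^{\Omega(\log M)}$ even when a small policy meets the bound.

**Theorem 5** (Two restrictions that cannot be dropped). *For every constant $\alpha$, $\mathrm{GAP}(\alpha)$ with $M$ polynomial in the input length becomes NP-hard if either*

*(i) A7 is dropped, or*

*(ii) the small policy in the Yes case need not be single-use.*

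*Both statements hold with unit costs, A1–A6 and clear preferences.*

## Conclusion and Limitations of HASH-PPCP

Under A1–A7, a small single-use policy can be matched to any constant factor in almost polynomial time, and under randomized ETH the exponent has the right order.

The constants in our exponents are large, and we report no experiments. The policy-size bounds count the branches of a tree, so they give no benefit for compact controllers that unfold into huge trees. The lower bound uses variables that affect several actions, as A4 permits. Whether polynomial time is possible for constant $\alpha$ when each variable is a single door remains open.

## References

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *JACM* 42(4).

Bellare, M.; Goldwasser, S.; Lund, C.; and Russell, A. 1993. Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

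Blanc, G.; Lange, J.; Qiao, M.; and Tan, L.-Y. 2021. Properly learning decision trees in almost polynomial time. *FOCS*.

Bloom, B. 1970. Space/time trade-offs in hash coding with allowable errors. *CACM* 13(7).

Chatterjee, I.; Kusnur, T.; and Likhachev, M. 2021. Fast bounded suboptimal probabilistic planning with clear preferences on missing information. *SoCS*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM* 45(4).

Fried, D.; Shimony, S. E.; Benbassat, A.; and Wenner, C. 2013. Complexity of Canadian traveler problem variants. *TCS* 487.

Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. *ICALP*.

Guo, M.; Li, J.; Neumann, A.; Neumann, F.; and Nguyen, H. 2024. Limited query graph connectivity test. *AAAI*.

Hsu, D.; Lee, W. S.; and Rong, N. 2007. What makes some POMDP problems easy to approximate? *NIPS*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63(4).

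Kalai, Y. T.; and Raz, R. 2008. Interactive PCP. *ICALP*.

Knuth, D. 1977. A generalization of Dijkstra's algorithm. *IPL* 6(1).

Likhachev, M.; and Stentz, A. 2009. Probabilistic planning with clear preferences on missing information. *AIJ* 173(5–6).

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2011. Slightly superexponential parameterized problems. *SODA*.

Nikolova, E.; and Karger, D. 2008. Route planning under uncertainty: the Canadian traveller problem. *AAAI*.

Somani, A.; Ye, N.; Hsu, D.; and Lee, W. S. 2013. DESPOT: online POMDP planning with regularization. *NIPS*.

van Ee, M.; and Sitters, R. 2018. Approximation and complexity of multi-target graph search and the Canadian traveler problem. *TCS* 732.

## Appendix A: Upper Bounds

### Proof of Theorem 1

*Number of searches.* Put $x=\delta/4$. The generating function for multisets bounds the number of memories of weight at most $L$ by
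$$x^{-L}\prod_{j\ge1}(1-x^j)^{-2^jL/\delta}.$$
We have $-\ln(1-y)\le4y/3$ for $0\le y\le1/4$, and $\sum_{j\ge1}(2x)^j\le\delta$. So the product is at most $e^{4L/3}\le4^L$, and there are at most $(16/\delta)^L$ memories.

*Termination.* Moves and preferred outcomes keep $\mu$ fixed and lower the label by at least 1. Hence no state repeats while the memory is unchanged. Every other step increases the weight. Including the fallback, an execution reaches the goal within $(L+2)|S|$ steps.

The same bound limits the nesting of averages in a label. Labels therefore have bit length polynomial in $L$ and the input length.

*Cost.* Every variable observed to be non-preferred has its color in $\mu$. So a variable that is tried is either known to be preferred or unobserved. In the latter case it is non-preferred with probability $q$, by independence.

In both cases the conditional expectation of the step's cost plus the next label is one of the two terms of the maximum in (1). It is therefore at most the current label. For moves, declines and fallback steps, the step's cost plus the next label equals the current label. Summing over the execution gives expected cost at most $U_0$. ∎

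### Comparison with a single-use policy

Fix a single-use policy $\pi$. For a node $v$, let $s_v$ be its state, and let $\mu_v$ be the multiset of colors of the non-preferred outcomes on the path to $v$. The weight of $\mu_v$ does not depend on the coloring.

Every stochastic node of $\pi$ has both children. Following non-preferred children and replacing actions by their twins shows that $W(s_v)$ is finite. Hence $W(s_v)\le|S|c_{max}\le M$. Also $U(s_v,\mu)\le W(s_v)$ for all $\mu$, so the labels used below are finite.

Call $v$ a *cut node* if it is the first node on its branch whose weight exceeds $L$. Let $\pi_L$ be $\pi$ with the subtree of each cut node replaced by the fallback path.

**Lemma 1.** $\mathbb E[U_0]\le\widetilde V^{\pi_L}\le(1+\delta)^{L+1}V^{\pi_L}$.

*Proof.* For a node $v$ that is not strictly below a cut node, put $X_v=U(s_v,\mu_v)$. Let $T_v$ be the cost-to-go of $\pi_L$ at $v$ under $\tilde q$. Let $\mathcal F_v$ consist of the colors of all variables consulted strictly above $v$. We show by upward induction that
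$$\mathbb E[X_v\mid\mathcal F_v]\le T_v .$$
Equality holds at goals and cut nodes. Deterministic nodes follow from the move option.

Suppose $v$ takes a stochastic action $a$ with variable $h$, and has children $v^+$ and $v^-$. Write $q=q_h$. Then $Q_a^\pm=c_a^\pm+X_{v^\pm}$.

Since $\pi$ is single-use, $\chi(h)$ is independent of $\mathcal F_v$. Since $\mu_v$ has at most $L$ elements, the conditional probability $\rho$ of the *collision* $\chi(h)\in\mu_v$ satisfies
$$\rho\le\delta2^{-j_h}\le\delta q .$$

Declining always gives $X_v\le Q_a^-$. Without a collision we also have
$$X_v\le(1-q)Q_a^++qQ_a^- .$$
This follows from the try option if $Q_a^+\le Q_a^-$, and from the decline option otherwise. Taking convex combinations, in the absence of a collision,
$$X_v\le(1-y)Q_a^++yQ_a^-\quad\text{for every }y\in[q,1].$$

Because $q+\rho(1-q)\le\tilde q_h\le1$, we can choose $y\in[q,1]$, depending only on $\mathcal F_v$, with $\rho+(1-\rho)y=\tilde q_h$. Condition on $\chi(h)$, apply the induction hypothesis to both children, and average over $\chi(h)$. This gives
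$$\mathbb E[X_v\mid\mathcal F_v]\le(1-\tilde q_h)(c_a^++T_{v^+})+\tilde q_h(c_a^-+T_{v^-})=T_v .$$

For the second inequality, each branch of $\pi_L$ has at most $L+1$ non-preferred outcomes. Passing from $q$ to $\tilde q$ therefore multiplies its probability by at most $(1+\delta)^{L+1}$. ∎

From now on set $\kappa=1+1/p$ and $L=\lceil2\kappa\log(8M^3)\rceil$.

**Lemma 2.** *Under A7, if $\pi$ is small, then $V^{\pi_L}\le V^\pi+\frac1{8M}$ and $\widetilde V^{\pi_L}\le\widetilde V^\pi+\frac1{8M}$.*

*Proof.* A7 gives $\log(1/q_h)\ge p$, so $j_h\le\kappa\log(1/q_h)$. Also $q_h^{-\delta}\ge1+\delta(1-q_h)$, so
$$q_h\le\tilde q_h\le q_h^{1-\delta}\le q_h^{1/2}\le2^{-j_h/(2\kappa)}.$$
Under either prior, a cut node is thus reached with probability at most $2^{-L/(2\kappa)}\le1/(8M^3)$. Cut nodes root disjoint subtrees, so there are at most $M$ of them. Each fallback costs at most $M$. ∎

### Proof of Theorem 3

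Lemmas 1 and 2 give the cost bound. Theorem 1 gives the running time, since $(16/\delta)^L=M^{O(\log(1/\delta))}$. ∎

### Proof of Theorem 2

*(a)* Take $1/\delta=\lceil4(L+1)/\ln\alpha\rceil=O(\log_\alpha M)$. We have $V^\pi\ge1$ and $\ln\alpha\ge1/(2M)$. Lemmas 1 and 2 give
$$\mathbb E[U_0]\le\alpha^{1/4}\Bigl(1+\frac1{8M}\Bigr)V^\pi\le\alpha^{1/2}V^\pi .\tag{2}$$
By Markov's inequality, $U_0>\alpha V^\pi$ has probability at most $\alpha^{-1/2}$.

Make $\lceil4/\ln\alpha\rceil\le8M$ independent runs and keep the least $U_0$. All runs fail with probability at most $e^{-2}$. Theorem 1 gives the certificate and the running time.

*(b)* Modify the algorithm as follows.

- Color every variable from the level-1 palette, and record the color after *both* outcomes.
- Remove the decline option. Value a try by the expectation of its two outcomes if its color is new, and by their maximum otherwise.
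- After $L$ stochastic actions, fall back on a strategy of least worst-case cost $W$, with outcomes chosen adversarially. This is computable in polynomial time (Knuth 1977).

A variable with a new color is unobserved, so the labels remain valid upper bounds. The count of memories in Theorem 1 still applies.

Every subtree of $\pi$ reaches the goal under all outcomes. From its root there is then also a strategy that does so within $|S|$ steps, so again $W(s_v)\le M$.

Cut $\pi$ after $L$ stochastic actions, and charge $W$ at the cut nodes. This adds at most $M^2(1-p)^L\le1/(8M)$ to its cost. A collision has conditional probability at most $\delta$, and the maximum of the two outcome values is at most $1/p$ times their expectation. The induction of Lemma 1, now under the original prior, loses a factor of at most $1+\delta/p$ per stochastic action. Hence
$$\mathbb E[U_0]\le(1+\delta/p)^L\Bigl(V^\pi+\frac1{8M}\Bigr).$$
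Taking $1/\delta=\lceil4L/(p\ln\alpha)\rceil$ gives (2), and we finish as in (a). ∎

## Appendix B: Lower Bound

The robot will commit to an assignment of $kb$ bits through only $k$ failed attempts, each chosen among up to $2^b$ variables. The observable state is too small to store the assignment. Instead, the robot recites it while the state accumulates a fingerprint. A false recitation risks offering the robot a variable that it has already found useless.

**Lemma 3.** *Let $k$ be sufficiently large, let $b$ be a multiple of 3 with $3\le b\le k$, and put $M=2^{200k}$. From a 3-CNF formula with $kb/3$ clauses one can construct, in time $2^{O(k)}$, a problem of the kind described in Theorem 4 and a bound $B\ge1$ such that:*

- *if the formula is satisfiable, some small single-use policy costs at most $B$;*
- *otherwise, $V^*\ge B\exp(k2^{-3b-4})$.*

### Construction

**Words.** Give each literal occurrence its own bit, representing the value of its variable. Split these $kb$ bits into $k$ blocks of $b/3$ whole clauses. A label in $\{0,1\}^b$ is *legal* for a block if it satisfies that block's clauses.

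List the pairs $(u_e,v_e)$, $e=0,1,\dots$, of consecutive occurrences of the same variable. Put $\ell=27k$. For a word $w\in\{0,1\}^{kb}$, define over $GF(2^\ell)$
$$P_w(z)=\sum_e(w_{u_e}+w_{v_e})z^e .$$
This polynomial has degree less than $kb\le2^k$. It is a sum of contributions from the individual blocks. The formula is satisfiable exactly when $P_w$ is the zero polynomial for some word with legal blocks.

**Gadgets.** All variables are fair, all actions cost 1, and all stochastic actions have twins. A variable is *private* if it affects just one action.

- A *ticket* is a stochastic action whose preferred successor is the goal. Otherwise the robot continues.
- A *gate* has a private variable, a target and a default. Its preferred successor has deterministic moves to both the target and the default. Its non-preferred successor has a move only to the default.

We say that the robot *survives* as long as it has not reached the goal. The only non-private variables are $h_{i,a}$, for $1\le i\le k$ and $a\in\{0,1\}^b$. The robot passes through four phases.

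1. **Commitment.** For $i=1,\dots,k$, it chooses a legal label $a$ and tries a ticket with variable $h_{i,a}$, or declines. The next state does not record the choice.

2. **Seed.** It generates the $\ell$ bits of an element $z\in GF(2^\ell)$, which the state records. Each bit uses one gate. The default records 0. The target offers a private ticket and then records 1.

3. **Recitation.** For $i=1,\dots,k$, it declares a legal label $a_i$ by a deterministic action. The state adds this block's contribution to a running value of $P_w(z)$, and keeps $a_i$ during the following test.

   *Test $i$* is a complete binary tree of depth $b$. At each internal node the robot meets a gate whose target is the left child. Its default is a second gate whose target is the right child, and whose default ends the test. Leaf $a\ne a_i$ offers a ticket with variable $h_{i,a}$. Leaf $a_i$ offers a private ticket. The test then ends.

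4. **Corridor.** A survivor walks $D=2^{30k}$ steps to the goal if the declared word satisfies $P_w(z)=0$, and $2^kD$ steps otherwise.

The graph is acyclic and has $O(k2^{2\ell+2b})$ states, each with $O(2^b)$ actions. Its encoding is shorter than $M$. The first three phases take $O(k^2)$ steps.

Preferences are clear. A preferred ticket ends the task. A preferred gate offers a superset of the moves, and its variable never occurs again.

A variable can be consulted twice only through a ticket that has already failed. Replacing that second attempt by its twin changes nothing, so some optimal policy is single-use.

Put
$$\beta=1-\tfrac12\left(\tfrac34\right)^b,\qquad \eta=\tfrac12\,4^{-b},\qquad \Lambda=2^{-k}\left(\tfrac34\right)^\ell\beta^k,\qquad B=D\Lambda(1+2^{-8k}).$$
Since $\beta\ge1/2$ and $3/4\ge2^{-1/2}$, we have $D\Lambda\ge2^{14k}$.

### One test

Call declaration $i$ a *lie* if the robot tried a ticket for a different label in commitment step $i$. In that case one leaf of test $i$ is *dead*, meaning that its ticket is known to fail.

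**Claim.** *Conditional on the past, any policy survives test $i$ with probability at least $\beta$, and at least $\beta(1+\eta)$ after a lie.*

*Proof.* Let $f(v)$ be the largest probability of reaching a leaf that is not dead from a tree node $v$. If $v$ has children $v_0$ and $v_1$, then
$$f(v)=\max\Bigl\{\tfrac12f(v_1),\ \tfrac12f(v_0)+\tfrac14f(v_1)\Bigr\}.$$
At height $t$ this gives $f(v)\le(3/4)^t$.

If a dead leaf lies below $v$, then $f(v)\le(3/4)^t-4^{-t}$. This is clear for $t=0$. For $t>0$, the first term of the maximum is at most $(3/4)^t-\frac14(3/4)^{t-1}$, which is small enough. The second term falls short of $(3/4)^t$ by at least $\frac14\cdot4^{-(t-1)}$, by induction.

A ticket that is not dead succeeds with probability $1/2$. So survival has probability at least $\beta$, and at least $\beta+\eta\ge\beta(1+\eta)$ after a lie. ∎

### Satisfiable formulas

Commit to the word of a satisfying assignment, and declare the same word. Try every gate and ticket that is met, and take a gate's target whenever possible. This policy is single-use. It survives each test with probability exactly $\beta$, and it never enters the longer corridor.

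To make it small, decline all remaining gates once $60k$ tree edges have been descended over all tests. The number of descents in one test is dominated by a variable $Y$ with $\Pr(Y\ge t)=(3/4)^t$, independently between tests. We have $\mathbb E[(8/7)^Y]=7/4$. Conditional on entering phase 3, the cap is therefore reached with probability at most
$$(7/4)^k(7/8)^{60k}\le2^{-10k}\le2^{-9k}\beta^k .$$
The capped policy costs at most $D\Lambda(1+2^{-9k})+O(k^2)\le B$.

On any branch it tries gates at no more than $61k$ tree nodes, since each such node leads to a descent or ends a test. A branch thus has at most $k+2\ell+122k+k=178k$ stochastic actions. The policy has at most $2^{178k}\le M$ branches.

### Unsatisfiable formulas

We bound from below the expected corridor length alone. Put $r=\lfloor k/b\rfloor$ and $G=(1+\eta)^r\le2^k$.

*Commitment.* There is one surviving branch of phase 1. Suppose the policy declines $u$ times on it, so that it has probability $2^{-k+u}$. Let $w^*$ consist of the committed labels, with arbitrary labels in the $u$ declined blocks.

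At most $\binom kr2^{br}\le2^{2k}$ words differ from $w^*$ in at most $r$ blocks. Each such word with legal blocks has a nonzero polynomial, which has at most $2^k$ roots. Let $Z$ be the set of all these roots. Then $|Z|\le2^{3k}$.

After phase 1, no newly consulted variable can occur again. Given the commitment, the rest of the problem is a finite acyclic MDP on observable states. We may therefore assume that the policy is deterministic and Markov in this MDP. We may also assume that it tries each ticket it reaches, since failure has the same effect as declining.

*Recitation.* Fix a seed $z$. Put $\beta_i=\beta(1+\eta)$ if declaration $i$ is a lie, and $\beta_i=\beta$ otherwise. Each $\beta_i$ is determined before test $i$. Applying the Claim to the tests in turn gives
$$\mathbb E\Bigl[\mathbf 1_{\rm survive}\prod_{i=1}^k\beta_i^{-1}\Bigr]\ge1.\tag{3}$$

Let $\omega\in\{1,2^k\}$ be the corridor length divided by $D$. Every surviving execution has $\omega\prod_i\beta_i\ge\beta^k$.

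If $z\notin Z$, more is true. Either the fingerprint is nonzero and $\omega\ge G$, or the declared word differs from $w^*$ in more than $r$ blocks and so contains at least $r-u$ lies. In both cases $\omega\prod_i\beta_i\ge\beta^kG2^{-u}$. By (3),
$$\mathbb E[\omega\mathbf 1_{\rm survive}]\ge
\begin{cases}\beta^kG2^{-u}&\text{if } z\notin Z,\\ \beta^k&\text{for every } z.\end{cases}\tag{4}$$

*Seed.* At each seed bit, the policy either takes the gate's target whenever possible or goes to the default regardless. In the first case it survives with probability $3/4$, and then records 1 with conditional probability $1/3$. In the second case it surely survives and records 0. Call such a bit *forced*.

Let $\nu$ be the distribution on seeds defined by these one-step conditional probabilities, and let $d(z)$ count the forced bits along $z$. The probability of surviving phase 2 with seed $z$ is $(3/4)^{\ell-d(z)}\nu(z)$. Combining this with phase 1 and (4), the expected corridor length is at least
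$$D\Lambda\sum_z\nu(z)\,(4/3)^{d(z)}\,G^{\mathbf 1[z\notin Z]}.$$

Since $(4/3)^{3k}\ge2^k\ge G$, the factor multiplying $\nu(z)$ is at least $G$ unless $z\in Z$ and $d(z)<3k$. Each such exceptional seed has $\nu(z)\le(2/3)^{24k}\le2^{-12k}$. Together they have mass at most $2^{-9k}$. Hence
$$V^*\ge D\Lambda G(1-2^{-9k}).$$

Finally, $\ln G\ge\frac{k}{2b}\cdot\frac\eta2\ge k2^{-3b-3}$. Using $b\le k$,
$$\ln(V^*/B)\ge k2^{-3b-3}-2^{-7k}\ge k2^{-3b-4}.$$
This proves Lemma 3. ∎

### Proof of Theorem 4

Write $\lambda_k=\lambda(2^{200k})$ and $b_k=3\lfloor(\log\lambda_k)/600\rfloor$. For large $\lambda_0$ and $k$, the hypotheses on $\lambda$ give
$$3\le b_k\le k,\qquad b_k\le b_{k-1}+3,\qquad 3b_k+13\le\log\lambda_k\le400b_k .$$

Given a formula with a large number $m$ of clauses, take the least $k$ with $kb_k\ge3m$. Then $kb_k\le12m$. Repeat clauses until there are $kb_k/3$, and apply Lemma 3 with $b=b_k$. Since
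$$2\ln\alpha=\frac{400k\ln2}{\lambda_k}<k2^{-3b_k-4},$$
an unsatisfiable formula gives $V^*>\alpha^2B$. A solver for $\mathrm{GAP}(\alpha)$ therefore decides the formula.

The supposed solver takes time $O(2^{200ck\log\lambda_k})=2^{O(cm)}$. The construction takes time $2^{O(k)}=2^{O(m/\log\lambda_0)}$. The implied constants are absolute, so a small $c$ and a large $\lambda_0$ contradict randomized ETH.

If the planner returns only a policy, we estimate its cost by simulation, charging $M$ for any run that is invalid or exceeds the time limit. Every run costs at most $M$, and $\alpha^2B-\alpha B\ge1/M$. By Hoeffding's inequality, $O(M^4)$ runs distinguish the two cases. This adds only another factor $2^{O(k)}$. ∎

## Appendix C: Proof of Theorem 5

All actions below have unit cost, and all stochastic actions have twins.

*(i)* It is NP-hard to distinguish set systems on $n$ elements in which some $k\le n$ sets cover everything from those in which any $k$ sets cover at most $0.7n$ elements (Feige 1998).

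Give each element a variable that is preferred with probability $\tau=K/n$, where $K$ is a constant. In each of $k$ stages, the robot chooses a set and passes a ticket for each of its elements. Survivors walk $n^3$ further steps. Preferences are clear because every stochastic action is a ticket.

Given a cover, the robot declines repeated tickets. This is a single-use policy with $n+1$ branches and cost at most $n^3(1-\tau)^n+O(n^2)$. In the other case, every policy costs at least $n^3(1-\tau)^{0.7n}$. The ratio tends to $e^{0.3K}$, which exceeds $\alpha$ for large $K$.

*(ii)* For every constant $C$, it is NP-hard to distinguish set systems with a cover of size at most $t$ from those that need more than $Ct$ sets (Bellare et al. 1993).

Suppose there are $n$ elements and $N$ sets. Give each set a variable that is non-preferred with probability $\tau=1/(2N)$. The robot visits the elements in order, and at each one it chooses the variable of a set containing it. A preferred outcome leads to the next element, or finally to the goal. A non-preferred outcome leads into a corridor that brings the total walk length to exactly $D=2Nn$. No walk is longer than $D$, so preferences are clear.

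A cover of size $t$ gives a policy with at most $t+1$ branches and cost at most $n+D\tau t\le2nt$.

Conversely, let $t^*$ be the least cover size, and consider any policy's execution when all variables are preferred. If it enters the corridor, then every execution does, and the cost is $D\ge nt^*$. Otherwise it consults at least $t^*$ distinct variables, so the policy costs at least
$$D\bigl(1-(1-\tau)^{t^*}\bigr)\ge nt^*/2 .$$
Taking $C=4\alpha$ completes the proof. ∎
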